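\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{innermech}{Mechanism}
\newenvironment{mechanism}[1]{\renewcommand\theinnermech{#1}\innermech}{\endinnermech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}

\begin{document}
\title{Constant Approximation Ratios for Facility Location\\ with Symmetric Double-peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the placement of one facility on a line when each agent has a private location and two peaks, at a common distance $b$ on either side of it. Her cost is a constant $c>0$ plus the distance from the facility to her nearer peak. Filos-Ratsikas, Li, Zhang and Zhang gave a truthful-in-expectation mechanism with ratio $1+b/c$ for the social cost and $\max\{2,1+b/c\}$ for the maximum cost. We improve both ratios for all $b$ and $c$, with one truthful-in-expectation mechanism for each objective. Our ratios are always below $3$ and below $2$, respectively. For the social cost, we show that the optimal ratio is $1+\Theta(b/(b+c))$, and that $3$ is optimal among universally truthful mechanisms as $b/c\to\infty$. For the maximum cost, we show that the known lower bound of $3/2$ is attained if and only if $b\le c/2$. We also give a deterministic strategyproof mechanism, anonymous but not position invariant, with ratio at most $1+b/c$ for the social cost.
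\end{abstract}

\section{Introduction}

We consider a planner who must choose a point of the real line for a public facility, using locations reported by the agents who will use it. The agents want the facility nearby, but not next door. An agent at $x_i$ is best served at either of her two \emph{peaks} $x_i-b$ and $x_i+b$, where she pays $c$, and her cost grows at unit rate with the distance to the nearer peak. This model of \emph{double-peaked preferences} is due to Filos-Ratsikas, Li, Zhang and Zhang \cite{FLZZ}.

The planner cannot use payments, and needs a mechanism under which no agent gains by lying. As in \cite{PT}, a mechanism is judged by its worst-case ratio to the optimum, either for the sum of the costs (the \emph{social cost}) or for the largest one (the \emph{maximum cost}). The known guarantees grow linearly with $b/c$. We show that randomized mechanisms can avoid this growth entirely.

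\subsection{Earlier work on double-peaked preferences}

With a single peak, the median is strategyproof \cite{Moulin80} and minimizes the social cost, and the best randomized ratio for the maximum cost is $3/2$ \cite{PT}. With two peaks, the main mechanism of \cite{FLZZ} tosses a fair coin between the peaks of the median agent. Its ratios are $1+b/c$ for the social cost and $\max\{2,1+b/c\}$ for the maximum cost. That paper proves a randomized lower bound of $3/2$ for the maximum cost, gives none for the social cost, and asks for lower bounds that depend on $b$ and $c$. Its deterministic mechanism has social cost ratio $\Theta(n)$ for $n$ agents, and its 2015 version conjectures that no deterministic strategyproof mechanism has a constant ratio.

We know of no later improvement in this model; see \cite{survey} for a survey of the area. Cole and Jangir \cite{CJ} point out that the bounds of \cite{FLZZ} are essentially additive. They prove additive bounds for a different problem, in which locations are public and preferred distances are private.

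We borrow several ideas from other settings. These are medians for single-plateaued preferences \cite{Moulin84}, the proportional-to-squares voting rule (see \cite{AP}), the left--right--middle lottery \cite{PT}, and the use of different lotteries for concentrated and dispersed profiles, as in the circle mechanism of \cite{AFPT}. Our social cost lower bounds adapt the two-candidate examples of metric voting \cite{AP,FFG} and prove a partial analogue of the dictatorship theorem for cycles \cite{SV}.

\subsection{Our results}

Our main results are two truthful-in-expectation mechanisms, with ratios at most
\[
1+\max\Big\{\frac{b}{b+2c},\frac{2b}{b+5c}\Big\}<3
\qquad\text{and}\qquad
\max\Big\{\frac32,\,1+\frac{2b}{2b+c}\Big\}<2
\]
for the social cost and the maximum cost, respectively. Both are strictly smaller than the ratios of \cite{FLZZ} for all $b,c>0$. When $b=c$, they are $4/3$ and $5/3$ in place of $2$ and $2$. The first mechanism also keeps the maximum cost guarantee of \cite{FLZZ}, and its ratio for that objective never exceeds $4$.

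Two observations drive the constructions. First, an agent within distance $b$ of another is indifferent between the other's two peaks, so the choice between them can be left to a vote of the distant agents. Second, a fair lottery between two points at distance $b$, rather than $2b$, makes the expected cost a convex function of the agent's location.

We complement the mechanisms with lower bounds. For the social cost, these determine the excess of the optimal ratio over $1$ up to a constant factor. For the maximum cost, our mechanism is optimal when $b\le c/2$, and the ratio $3/2$ is impossible when $b>c/2$.

Finally, we give a deterministic strategyproof mechanism with social cost ratio at most $1+b/c$ for every $n$. For fixed $b$ and $c$ this refutes the conjecture above as stated, although not its restriction to position invariant mechanisms. We also show that no deterministic ratio is independent of both $n$ and $b/c$. Table~\ref{tab} collects the bounds.

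\begin{table}[t]
\centering\small
\caption{Summary. Starred entries are limits as $b/c\to\infty$. The previous ratios and the lower bound $3/2$ are from \cite{FLZZ}.}
\label{tab}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|}
\hline
 & Previous ratio & New ratio & Lower bounds\\ \hline
\textbf{Social cost} &&&\\
Truthful in expectation & $1+\frac bc$ & $1+\max\{\frac{b}{b+2c},\frac{2b}{b+5c}\}$ & $1+\frac{3b}{13b+40c}$;\quad $2^*$\\
Universally truthful & $\Theta(n)$ & $3$ & $3^*$\\
Deterministic & $\Theta(n)$ & $1+\frac bc$ & $(n-1)^*$\\ \hline
\textbf{Maximum cost} &&&\\
Truthful in expectation, $b\le c/2$ & $2$ & $\frac32$ & $\frac32$\\
Truthful in expectation, $b>c/2$ & $\max\{2,1+\frac bc\}$ & $1+\frac{2b}{2b+c}$ & $>\frac32$;\quad $(\frac85)^*$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

A \emph{profile} $\x=\langle x_1,\dots,x_n\rangle\in\mathbb R^n$ lists the locations of the agents in $N=\{1,\dots,n\}$. A facility at $y$ costs agent $i$ the amount $c+\big||x_i-y|-b\big|$, where $b,c>0$ are public. A mechanism maps each profile to a point, or to a distribution over points.

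A mechanism is \emph{truthful in expectation} if no agent can lower her expected cost by changing her own report, whatever the others report. A deterministic mechanism with this property is \emph{strategyproof}. A mechanism is \emph{universally truthful} if it draws a strategyproof mechanism at random, independently of the reports. A mechanism is \emph{anonymous} if it ignores the names of the agents, and \emph{position invariant} if it commutes with all translations. Its \emph{approximation ratio} is the supremum, over all $n$ and all profiles, of the expected objective value divided by the optimal value. For the maximum cost we take the expectation of the maximum.

Theorems are stated for general $b$. \emph{Mechanisms, lemmas and proofs use $b$ as the unit of length}, so that $b=1$ and $c$ stands for $c/b$. We call
\[
d(x,y)=\big||x-y|-1\big|
\]
the \emph{excess} of an agent at $x$. It is $1$-Lipschitz in each argument, and
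\begin{equation}\label{eq:basic}
|x-y|-1\le d(x,y)\le\max\{1,|x-y|-1\}.
\end{equation}
Put $D_\x(y)=\sum_i d(x_i,y)$ and $M_\x(y)=\max_i d(x_i,y)$. The social cost is $nc+D_\x(y)$ and the maximum cost is $c+M_\x(y)$. We write $L=\min_i x_i$, $R=\max_i x_i$, $W=R-L$ and $\mu=\min_y M_\x(y)$. By \eqref{eq:basic},
\begin{equation}\label{eq:width}
W\le 2\mu+2,\qquad\text{and if $W\ge3$, then } M_\x(y)\le W-2\le2\mu\ \text{ for all } y\in[L+1,R-1].
\end{equation}

The next two lemmas are the observations mentioned in the introduction.

\begin{lemma}\label{lem:peaks}
If $s=x-a\ge0$, then $d(x,a-1)=s$ and $d(x,a+1)=\min\{s,|s-2|\}$. Consequently, an agent within distance $1$ of $a$ is indifferent between $a-1$ and $a+1$, and any other agent strictly prefers the one on her side of $a$.
\end{lemma}

\begin{proof}
We have $d(x,a-1)=|(s+1)-1|$ and $d(x,a+1)=\big||s-1|-1\big|$. Agents to the left of $a$ are handled by reflection.
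\end{proof}

Let $[y\pm r]$ denote the lottery that returns $y-r$ or $y+r$ with equal probability.

\begin{lemma}\label{lem:lottery}
Let $0\le r\le\frac12$. Under $[y\pm r]$, the expected excess of an agent at $x$ is $1-r$ if $|x-y|\le r$, and $\max\{r,d(x,y)\}$ if $|x-y|\ge r$. For $r=\frac12$ it equals $H(x-y)$, where
\[
H(t)=\max\{\tfrac12,|t|-1\}=\tfrac12|t-\tfrac32|+\tfrac12|t+\tfrac32|-1 .
\]
\end{lemma}

\begin{proof}
Let $s=|x-y|$. If $s\le r$, the two outcomes are at distances $r-s$ and $r+s\le1$ from $x$, so the mean excess is $1-r$. If $s\ge r$, the mean excess is $\frac12|s-1-r|+\frac12|s-1+r|=\max\{r,|s-1|\}$. Setting $r=\frac12$ gives $H$.
\end{proof}

\section{Truthful-in-expectation mechanisms}

For each objective we mix two mechanisms. One has a purely multiplicative guarantee on the excess. The other has an additive loss, but is more accurate when the agents are far apart. The mixing probability depends only on $b/c$, so mixing preserves truthfulness.

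\subsection{Social cost}

Let $y^*$ minimize $D_\x$, and put $d_i=d(x_i,y^*)$.

\begin{mechanism}{S1}\label{S1}
Let $\tau$ be the $n$th smallest of the $2n$ numbers $x_i-\frac32$, $x_i+\frac32$ $(i\in N)$. Return $[\tau\pm\frac12]$.
\end{mechanism}

\begin{lemma}\label{lem:S1}
Mechanism \ref{S1} is truthful in expectation, and $\E D_\x\le\sum_i\max\{\frac12,d_i\}$.
\end{lemma}

\begin{proof}
Agent $i$ has expected excess $H(x_i-\tau)$. This is the minimum of $H$ if $|x_i-\tau|\le\frac32$. If $\tau>x_i+\frac32$, both of her numbers lie below $\tau$, so no misreport lowers $\tau$, and raising $\tau$ does not help her. The case $\tau<x_i-\frac32$ is symmetric.

As a median of the $2n$ numbers, $\tau$ minimizes $\sum_iH(x_i-\tau)$, by the second expression for $H$. Hence $\E D_\x\le\sum_iH(x_i-y^*)\le\sum_i\max\{\frac12,d_i\}$.
\end{proof}

\begin{mechanism}{S2}\label{S2}
Draw an agent $i$, the dictator, uniformly at random. Let $\ell$ be the number of agents with $x_j<x_i-1$, and $r$ the number with $x_j>x_i+1$. Return $x_i+1$ with probability $q(\ell,r)=r^2/(\ell^2+r^2)$, where $q(0,0)=\frac12$. Otherwise return $x_i-1$.
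\end{mechanism}

We say that the agents counted by $\ell$ \emph{vote} for $x_i-1$, and those counted by $r$ vote for $x_i+1$.

\begin{lemma}\label{lem:S2}
Mechanism \ref{S2} is universally truthful, and $\E D_\x\le\sum_i\big(2d_i+\min\{d_i,1\}\big)$. In particular, its ratio for the social cost is at most $3$.
\end{lemma}

\begin{proof}
Draw $i$ and a uniform $u\in(0,1)$ in advance, and return $x_i+1$ exactly when $u<q(\ell,r)$. The dictator receives a peak. No other agent can change the two candidates. By Lemma~\ref{lem:peaks}, a truthful agent who is not indifferent votes for the candidate she prefers. Since $q$ is nondecreasing in $r$ and nonincreasing in $\ell$, she cannot gain.

For the cost, let $g_i=x_i-1$ if $x_i\ge y^*$, and $g_i=x_i+1$ otherwise. Then $|g_i-y^*|=d_i$, so $D_\x(g_i)\le D_\x(y^*)+nd_i$. Suppose that, when $i$ is the dictator, $v_i$ agents vote for $g_i$ and $w_i$ vote for her other peak. Choosing the other peak hurts only the former, by at most $2$ each. The expected increase over $D_\x(g_i)$ is therefore zero if nobody votes, and otherwise at most
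\[
2v_i\cdot\frac{w_i^2}{v_i^2+w_i^2}\le w_i .
\]
Averaging over $i$ gives $\E D_\x\le2\sum_id_i+\frac1n\sum_iw_i$.

If $j$ is counted by $w_i$, then either $y^*\le x_i<x_j-1$ or $x_j+1<x_i<y^*$. Thus each unordered pair $\{i,j\}$ is counted at most once in $\sum_i w_i$. A counted pair satisfies $d_i+d_j\ge|g_i-g_j|=|x_i-x_j|>1$, and hence $\min\{d_i,1\}+\min\{d_j,1\}\ge1$. Summing over pairs gives $\sum_iw_i\le(n-1)\sum_i\min\{d_i,1\}$.
\end{proof}

\begin{mechanism}{S}\label{S}
Let $\rho=\max\{\frac1{1+2c},\frac2{1+5c}\}$ and $\lambda=1-2\rho c\in(0,1)$. Run Mechanism \ref{S2} with probability $\lambda$, and Mechanism \ref{S1} otherwise.
\end{mechanism}

\begin{theorem}\label{thm:social}
Mechanism \ref{S} is truthful in expectation. Its ratio for the social cost is at most
\[
1+\max\Big\{\frac{b}{b+2c},\frac{2b}{b+5c}\Big\}<\min\Big\{3,\,1+\frac{b}{2c}\Big\}.
\]
Its ratio for the maximum cost is at most $\min\{4,\max\{2,1+b/c\}\}$.
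\end{theorem}

\begin{proof}
Lemmas \ref{lem:S1} and \ref{lem:S2} give truthfulness and $\E D_\x-D_\x(y^*)\le\sum_i\Phi(d_i)$, where
\[
\Phi(t)=\lambda\big(t+\min\{t,1\}\big)+(1-\lambda)\max\{\tfrac12-t,0\}.
\]
It suffices to show that $\Phi(t)\le\rho(c+t)$ for all $t\ge0$. We have $\Phi(0)=\rho c$. Also $\Phi(1)=2-4\rho c\le\rho(c+1)$, because $\rho\ge2/(1+5c)$. Since $\Phi$ is convex on $[0,1]$, the inequality holds on that interval. For $t>1$ the slope of $\Phi$ is $\lambda$, and $\lambda\le\rho$ because $\rho\ge1/(1+2c)$.

For the maximum cost, note that each agent has a peak within distance $\mu$ of a minimizer of $M_\x$. At that peak, $M_\x\le2\mu$.

Consider Mechanism \ref{S1}. If $W\ge3$, then $\tau\in[L+\frac32,R-\frac32]$, and \eqref{eq:width} gives $M_\x\le2\mu$. If $W<3$, then $\tau=R-\frac32$. Here $M_\x(R-2)\le1$ by \eqref{eq:basic}, and $M_\x(R-1)\le2\mu$ because everyone weakly prefers $R-1$ to $R+1$. In both cases $\E M_\x\le2\mu+\frac12$.

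Consider Mechanism \ref{S2}. If $\ell=0$ or $r=0$, everyone weakly prefers the outcome to the dictator's other peak, so $M_\x\le2\mu$. Otherwise there are three agents at pairwise distances greater than $1$. Two of them lie weakly on the same side of a minimizer of $M_\x$, so $2\mu>1$. Moreover, $d(x_j,x_i\pm1)\le|x_j-x_i|\le W-1\le2\mu+1$ for all $j$. In both cases $M_\x\le2\mu+\min\{2\mu,1\}$.

The expected maximum cost of Mechanism \ref{S} is thus at most $c+2\mu+\lambda\min\{2\mu,1\}+(1-\lambda)/2$. This is at most $c+1+2\mu$. It is also at most $3c+4\mu$, since $(1-\lambda)/2=\rho c\le 2c$. Dividing by $c+\mu$ finishes the proof.
\end{proof}

We now turn to lower bounds. With Theorem~\ref{thm:social}, the next result shows that the optimal ratio is $1+\Theta(b/(b+c))$.

\begin{theorem}\label{thm:sociallower}
Every truthful-in-expectation mechanism has ratio at least $1+\frac{3b}{13b+40c}$ for the social cost. For each $\varepsilon>0$, every such mechanism has ratio at least $2-\varepsilon$ once $b/c$ is sufficiently large.
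\end{theorem}

We first prove an inequality that will be used again in Section~\ref{sec:det}. Fix $s\in(0,1)$ and $n\ge3+1/s$, and put $\kappa=\frac{1-s}{s(n-2)}$. For distinct agents $j,k$, let $A,B,C$ be the profiles in which all other agents are at $0$ and $(x_j,x_k)$ equals
\[
(-1-s,\,2),\qquad(-2,\,1+s),\qquad(-2,\,2),
\]
respectively. For a mechanism $f$, define
\[
Q_{jk}(f)=\tfrac12\E D_A(f(A))+\tfrac12\E D_B(f(B))+\kappa\big(\E D_C(f(C))-2\big).
\]
Since $D_A(1)=D_B(-1)=1+s$ and $D_C(1)=2$, a mechanism with ratio at most $1+\gamma$ satisfies
\begin{equation}\label{eq:Qupper}
Q_{jk}(f)\le1+s+\gamma\big(nc+1+s+\kappa(nc+2)\big).
\end{equation}

\begin{lemma}\label{lem:Q}
If $f$ is truthful in expectation and has finite expected costs, then $Q_{jk}(f)\ge2$.
\end{lemma}

\begin{proof}
Let $K=(1-s)/s$. The function
\[
D_A(y)+Kd(-1-s,y)=(n-2)d(0,y)+d(2,y)+\tfrac1s\,d(-1-s,y)
\]
is piecewise linear and tends to infinity in both directions. Its slope increases only at peaks of agents, so it attains its minimum at one of $-2-s,-1,-s,1,3$. At $\pm1$ it equals $(1+s)/s$. At $-s$ it equals $(n-2)(1-s)+1+s$, which is at least $(1+s)/s$ by the choice of $n$. At $-2-s$ the first term alone exceeds $(1+s)/s$, and at $3$ the last term does. So the function is at least $(1+s)/s$ everywhere.

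Agent $j$ can turn $A$ into $C$. Truthfulness therefore gives
\[
\E D_A(f(A))\ge\tfrac{1+s}{s}-K\,\E d(-1-s,f(C)).
\]
The mirror image of this inequality holds for $B$ and agent $k$.

The function $\frac12d(-1-s,y)+\frac12d(1+s,y)$ is $1$-Lipschitz and equals $1$ at $y=\pm1$, so it is at most $1+d(0,y)$. Also, $D_C(y)\ge(n-2)d(0,y)+2$ by \eqref{eq:basic}. Averaging the inequalities for $A$ and $B$ now gives
\[
\tfrac12\E D_A(f(A))+\tfrac12\E D_B(f(B))\ge\tfrac{1+s}s-K-\kappa\big(\E D_C(f(C))-2\big),
\]
and $(1+s)/s-K=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sociallower}]
By Lemma~\ref{lem:Q} and \eqref{eq:Qupper}, a ratio of $1+\gamma$ requires
\[
\gamma\ge\frac{1-s}{nc+1+s+\kappa(nc+2)}.
\]
For $n=5$ and $s=\frac12$, the right side is $3/(13+40c)$. For $s=n^{-1/2}$ and $c\le n^{-2}$, it tends to $1$ as $n\to\infty$.
\end{proof}

\subsection{Maximum cost}

In this subsection, $y^*$ is the leftmost minimizer of $M_\x$ and $m=(L+R)/2$. A single agent can simply be given a peak, so we assume $n\ge2$. When the optimum is small, our first mechanism spreads the outcome around $y^*$ just enough to give all agents the same expected cost.

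\begin{mechanism}{X1}\label{X1}
If $\mu<\frac12$, return $[y^*\pm\mu]$. Otherwise, let $\alpha=\min\{L+\frac32,m\}$ and $\beta=\max\{R-\frac32,m\}$, and return $[\alpha\pm\frac12]$ or $[\beta\pm\frac12]$ with equal probability.
\end{mechanism}

\begin{lemma}\label{lem:X1}
Mechanism \ref{X1} is truthful in expectation, and each of its outcomes $y$ satisfies $M_\x(y)\le2\mu$.
\end{lemma}

\begin{proof}
Let $u$ be the expected excess of a truthful agent at $x$. There are three kinds of profile.

\textbf{Case 1:} $\mu<\frac12$. Then $W<3$ and $|x-y^*|\ge1-\mu>\mu$, so $u=\mu$ by Lemma~\ref{lem:lottery}. The Lipschitz property gives $M_\x(y^*\pm\mu)\le2\mu$.

\textbf{Case 2:} $\mu\ge\frac12$ and $W\le3$. Then $\alpha=\beta=m$ and $u=\frac12$. Both outcomes are within distance $2$ of every agent, so $M_\x\le1\le2\mu$.

\textbf{Case 3:} $W>3$. Then $\mu>\frac12$, $\alpha=L+\frac32$ and $\beta=R-\frac32$. All outcomes lie in $[L+1,R-1]$, so $M_\x\le2\mu$ by \eqref{eq:width}. The function $u=\frac12H(x-\alpha)+\frac12H(x-\beta)$ is convex in $x$, and equals $W/2-1\le\mu$ at $x=L$ and at $x=R$.

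Thus $u\le\mu$ always, and $u\le\frac12$ if $W\le3$. Now let the agent misreport. Let $u'$ be her new expected excess, and use primes for the quantities of the reported profile.

Suppose that $\mu'<\frac12$, so that the lottery is $[y'\pm\mu']$ for some $y'$. The other agents have excess at most $\mu'$ at $y'$, which gives $\mu\le\max\{\mu',d(x,y')\}$. If $|x-y'|\ge\mu'$, this maximum is $u'$ by Lemma~\ref{lem:lottery}, so $u'\ge\mu\ge u$. If $|x-y'|<\mu'$, all true locations are within $\frac32$ of $y'$. Then $W\le3$ and $u'=1-\mu'>\frac12\ge u$.

Suppose that $\mu'\ge\frac12$. Then $u'=\frac12H(x-\alpha')+\frac12H(x-\beta')\ge\frac12$, so we may assume $W>3$. If $x\le L+3$, then $H(x-\alpha)=\frac12\le H(x-\alpha')$. If $x>L+3$, then $L$ is the location of another agent, so $\alpha'\le L'+\frac32\le\alpha<x$. Again $H(x-\alpha)\le H(x-\alpha')$. By symmetry $H(x-\beta)\le H(x-\beta')$, and so $u\le u'$.
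\end{proof}

The second mechanism is the left--right--middle lottery of \cite{PT}, applied to the two outermost peaks.

\begin{mechanism}{X2}\label{X2}
Return $L-1$, $m$ and $R+1$ with probabilities $\frac14$, $\frac12$ and $\frac14$.
\end{mechanism}

\begin{lemma}\label{lem:X2}
Mechanism \ref{X2} is truthful in expectation, and $\E M_\x\le\frac32\mu+1$.
\end{lemma}

\begin{proof}
Consider an agent at $x$. After a reflection if necessary, some other agent is located at $L$. Any report then produces extremes $L'\le L\le R'$, and four times her expected excess is
\[
F(L',R')=d(x,L'-1)+d(x,R'+1)+2d\big(x,\tfrac{L'+R'}2\big).
\]
Moving the left extreme from $L$ to $L'$ raises the first term by $L-L'$ and lowers the last by at most that amount. Hence $F(L',R')\ge F(L,R')$. In the same way, $F(L,R')\ge F(L,R)$ if $R'\ge R$.

If $R'<R$, then $x=R$. With $e=R-R'\in(0,W]$, Lemma~\ref{lem:peaks} gives
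\[
F(L,R')-F(L,R)=\min\{e,|e-2|\}+|W+e-2|-|W-2| .
\]
For $e\le1$ this is nonnegative by the triangle inequality. For $e>1$ we have $W>1$, and $|e-2|+|W+e-2|\ge W\ge|W-2|$. This proves truthfulness.

Both extreme agents are within distance $1+\mu$ of $y^*$, so $|m-y^*|\le1+\mu-W/2$. Hence $M_\x(m)\le1+2\mu-W/2$. Since $M_\x(L-1)=M_\x(R+1)=W$, we obtain $\E M_\x\le W/4+\mu+\frac12\le\frac32\mu+1$ from \eqref{eq:width}.
\end{proof}

\begin{mechanism}{X}\label{X}
Run Mechanism \ref{X2} with probability $\theta=\min\{1,\frac{2c}{2+c}\}$, and Mechanism \ref{X1} otherwise.
\end{mechanism}

\begin{theorem}\label{thm:max}
Mechanism \ref{X} is truthful in expectation. Its ratio for the maximum cost is at most $\max\{\frac32,1+\frac{2b}{2b+c}\}$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:X1} and \ref{lem:X2} give truthfulness, and bound the expected maximum cost by $c+\theta+(2-\theta/2)\mu$. The ratio is therefore at most $\max\{1+\theta/c,\,2-\theta/2\}$. If $c\ge2$, this equals $\frac32$. If $c<2$, both terms equal $1+\frac2{2+c}$.
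\end{proof}

For all $b,c>0$, every truthful-in-expectation mechanism has ratio at least $3/2$ for the maximum cost \cite{FLZZ}. So Mechanism \ref{X} is optimal when $b\le c/2$. The next theorem shows that this is exactly the range in which $3/2$ can be attained.

\begin{theorem}\label{thm:maxlower}
If $b>c/2$, there is an $\varepsilon_0>0$, depending only on $b/c$, such that every truthful-in-expectation mechanism has ratio at least $\frac32+\varepsilon_0$ for the maximum cost, even with two agents. If $b>c$, one can take $\varepsilon_0=\frac{b-c}{10b+2c}$.
\end{theorem}

\begin{proof}
Let $c<2$, and let $f$ be truthful in expectation with ratio at most $\frac32+\varepsilon$, where $\varepsilon\ge0$. For integers $t$ and $h\ge2$, put $Z_{t,h}=|f(t-h,t+h)-t|$. On this profile $\mu=h-1$, and the agent farther from the outcome has excess $h-1+Z_{t,h}$. Hence
\begin{equation}\label{eq:EZ}
\E Z_{t,h}\le(\tfrac12+\varepsilon)(h-1+c).
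\end{equation}
Let $\sigma_k(z)=\min\{1,(z-k+1)^+\}$. Checking the four intervals with breakpoints $k-1,k,k+1$ shows that, for $k\ge1$ and $z\ge0$,
\begin{equation}\label{eq:sym}
\tfrac12d(k,z)+\tfrac12d(-k,z)=k-1+\sigma_k(z)+(z-k-1)^+ .
\end{equation}

Since $f$ need not be position invariant, we average over $t$. Let $\Lambda$ be a Banach limit as $t\to\infty$, that is, a positive, normalized, shift-invariant linear functional on bounded sequences. Define
\[
a_{h,k}=\Lambda\,\E\sigma_k(Z_{t,h}),\qquad w_h=a_{h,h}+\Lambda\,\E(Z_{t,h}-h-1)^+ .
\]
These numbers are nonnegative, and $a_{h,k}$ is nonincreasing in $k$. Since $z=\sum_{k=1}^{h+1}\sigma_k(z)+(z-h-1)^+$, inequality \eqref{eq:EZ} gives
\begin{equation}\label{eq:budget}
a_{h,1}+\dots+a_{h,h-1}+a_{h,h+1}+w_h\le(\tfrac12+\varepsilon)(h-1+c).
\end{equation}

Let $h\ge4$. Agent 2 can reach the profile $\langle t-h,t+h\rangle$ from $\langle t-h,t+h-2\rangle$, and agent 1 can reach it from $\langle t-h+2,t+h\rangle$. Average these two truthfulness constraints and apply $\Lambda$. By \eqref{eq:sym} and shift invariance, the truthful side equals $h-2+w_{h-1}$. By \eqref{eq:sym} with $k=h-2$, the deviating side equals $h-3+a_{h,h-2}+a_{h,h+1}+w_h$. Therefore
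\begin{equation}\label{eq:ic}
a_{h,h-2}+a_{h,h+1}\ge1+w_{h-1}-w_h .
\end{equation}

By monotonicity, the left side of \eqref{eq:budget} is at least
\[
(h-2)a_{h,h-2}+2a_{h,h+1}+w_h\ \ge\ \tfrac h2(a_{h,h-2}+a_{h,h+1})+w_h .
\]
Together with \eqref{eq:ic}, this gives
\[
hw_{h-1}-(h-2)w_h\le c-1+2\varepsilon(h-1+c).
\]
The sequence $v_h=\frac{c-1}2+\varepsilon(2h-1+c)$ satisfies the same relation with equality. So $(w_h-v_h)/(h(h-1))$ is nondecreasing for $h\ge3$. It tends to $0$, because $w_h=O(h)$ by \eqref{eq:budget}. We conclude that
\begin{equation}\label{eq:wupper}
0\le w_h\le\tfrac{c-1}2+\varepsilon(2h-1+c)\qquad(h\ge3).
\end{equation}
Taking $h=3$ gives $\varepsilon\ge(1-c)/(10+2c)$, which is the second claim.

For the first claim, fix an integer $K\ge4$ and put $\xi=(\frac12+\varepsilon)\frac{K+1}{K-2}$. For $h\ge K$, inequality \eqref{eq:budget} and $c<2$ give $a_{h,h-2}\le\xi$. Since $a_{h,h+1}\le w_h$, inequality \eqref{eq:ic} gives $2w_h\ge1-\xi+w_{h-1}$. Iterating for $h=K,\dots,2K-1$ and using \eqref{eq:wupper}, we find
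\[
(1-\xi)(1-2^{-K})\le w_{2K-1}\le\tfrac{c-1}2+\varepsilon(4K-3+c).
\]
At $\varepsilon=0$, the left side tends to $\frac12$ as $K\to\infty$, whereas the right side is $\frac{c-1}2<\frac12$. Fix a $K$ for which the left side is the larger. By continuity it remains the larger for all $\varepsilon$ below some $\varepsilon_0>0$ that depends only on $c$. Hence $\varepsilon\ge\varepsilon_0$.
\end{proof}

\section{Deterministic mechanisms}\label{sec:det}

We next study strategyproof mechanisms and lotteries over them. A structural result comes first. We then use it to show that the ratio $3$ of Mechanism \ref{S2} is the best constant for universally truthful mechanisms.

\subsection{Strategyproofness and unanimity}

Call a deterministic mechanism \emph{unanimous} if it returns a common peak of all agents whenever one exists.

\begin{lemma}\label{lem:two}
In a unanimous strategyproof mechanism $f$ for two agents, one of the agents has zero excess on every profile.
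\end{lemma}

\begin{proof}
Write $G(p,q)=f(p-1,q+1)$, so that agent 1 has peaks $p-2,p$ and agent 2 has peaks $q,q+2$. Say that agent 1 \emph{wins} $(p,q)$ if $G(p,q)=p$, and that agent 2 wins if $G(p,q)=q$.

\textbf{Step 1:} \emph{If $q\ge p-\frac12$, then $y=G(p,q)$ lies between $p$ and $q$, and the excesses are $|y-p|$ and $|y-q|$.}
Unanimity gives $G(p,p)=p$ and $G(q,q)=q$. So both excesses are at most $\delta=|p-q|$, and $q-\delta\le y\le p+\delta$. For $q\ge p$ this proves the claim. For $q<p$ it places $y$ in $[p-1,q+1]$, where the excesses are $|y-p|$ and $|y-q|$. As both are at most $\delta$, we get $y\in[q,p]$.

\textbf{Step 2:} \emph{The set $I_p=\{t\ge p-\frac12:G(p,t)=t\}$ is an interval that contains $p$ and every outcome $G(p,q)$ with $q\ge p-\frac12$.}
It contains each such outcome $y$, because agent 2 with left peak $y$ can obtain $y$ by misreporting. Her excess $|G(p,t)-t|$ is an infimum of $1$-Lipschitz functions of $t$, by strategyproofness, so $I_p$ is closed. Suppose that $I_p$ has a gap, and take $t$ in the gap, closer to the endpoint $e$ that is farther from $p$. By Step 1, $G(p,t)$ is at or beyond the other endpoint. Agent 2 then gains by reporting left peak $e$, a contradiction.

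Symmetrically, $J_q=\{t\le q+\frac12:G(t,q)=t\}$ is an interval that contains $q$ and every outcome $G(p,q)$ with $p\le q+\frac12$.

\textbf{Step 3:} \emph{One agent wins all pairs with $p\le q$.}
Suppose not. Then $q_0\notin I_{p_0}$ for some $p_0\le q_0$. For every $q\ge q_0$, Step 2 gives $G(p_0,q)<q_0$, and hence $[q_0,q]\subseteq J_q$. So agent 1 wins whenever $q_0\le p\le q$. Symmetrically, there is a $p_1$ such that agent 2 wins whenever $p\le q\le p_1$.

For all sufficiently negative $p$, agent 2 wins $(p,p+\frac74)$. She then also wins $(p,p-\frac14)$, since there she could obtain her other peak $p+\frac74$ and so must have zero excess. Likewise, for all sufficiently large $p$, agent 1 wins $(p-2,p-\frac14)$ and therefore $(p,p-\frac14)$.

However, suppose that agent 2 wins $(p,p-\frac14)$. Then she wins $(p+\frac18,p-\frac14)$, because any other outcome allowed by Step 1 would give agent 1 a profitable deviation from $p$ to $p+\frac18$. By Step 2, agent 2 wins $(p+\frac18,p-\frac18)$ as well. By induction she wins $(p,p-\frac14)$ for arbitrarily large $p$, a contradiction.

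\textbf{Step 4.} Let $i$ be the agent from Step 3. She has zero excess whenever $x_1\le x_2$, since she can obtain her outer peak by moving her report outward by $2$. In the same way, some agent $i'$ has zero excess whenever $x_2\le x_1$.

If $i=2$, Step 1 gives $f(0,\frac74)=\frac34$, so agent 2 has zero excess on $\langle0,-\frac14\rangle$. If $i=1$, it gives $f(0,\frac74)=1$, so agent 1 has zero excess on $\langle2,\frac74\rangle$. Neither of these two profiles has a common peak. Hence $i'=i$.
\end{proof}

\begin{lemma}\label{lem:three}
No unanimous strategyproof mechanism for three agents always gives zero excess to any two agents who report the same location.
\end{lemma}

\begin{proof}
Suppose that $f$ does, and let $\delta\in\{\frac13,\frac12\}$. On any profile $\langle0,\delta,z\rangle$, agents 1 and 2 can copy each other, so both have excess at most $\delta$. The outcome therefore lies in $Y=[-1,\delta-1]\cup[1,1+\delta]$. Agent 3 can obtain one of $\delta\pm1$ by copying agent 2.

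She can also obtain $1$. Indeed, $f(2,0,2)=1$ by unanimity. Since $f(2,\delta,2)\in\{1,3\}$ and agent 2 prefers $1$, we have $f(2,\delta,2)=1$. So agent 1 has zero excess on $\langle0,\delta,2\rangle$, and $f(0,\delta,2)\in\{-1,1\}$. Agent 3 at $2$ prefers both of $\delta\pm1$ to $-1$, so $f(0,\delta,2)=1$.

Now let agent 3 be at $\frac65$. Her excess is $\frac45$ at the point $1$ and $\frac65-\delta$ at the points $\delta\pm1$. At every other point of $Y$ it exceeds the smaller of these two values. Hence $f(0,\frac13,\frac65)=1$ and $f(0,\frac12,\frac65)\in\{-\frac12,\frac32\}$. Agent 2 at $\frac13$ lowers her excess from $\frac13$ to $\frac16$ by reporting $\frac12$, a contradiction.
\end{proof}

Fix $s\in(0,\frac12)$. Call a deterministic mechanism $f$ \emph{sensitive} to agent $i$ if $d(0,f(\x))>1-2s$ on both profiles in which $x_i=\pm(1+s)$ and all other agents are at $0$. The next lemma applies to mechanisms that are only approximately unanimous.

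\begin{lemma}\label{lem:sensitive}
For all $n\ge2$ and $s\in(0,\frac12)$ there are $\eta>0$ and a finite set $P$ of profiles, each having a common peak, with the following property. Every strategyproof $f$ with $D_\x(f(\x))\le\eta$ for all $\x\in P$ is sensitive to some agent. Neither $\eta$ nor $P$ depends on $c$.
\end{lemma}

\begin{proof}
First let $f$ be unanimous. Agents at the same location cannot gain from a joint misreport, as one sees by changing their reports one at a time \cite{LSWZ}. So treating each block of a partition of $N$ as one agent yields a unanimous strategyproof mechanism.

Call a nonempty set $S\subsetneq N$ \emph{decisive} if it always has zero excess in the mechanism for the partition $\{S,N\setminus S\}$. By Lemma~\ref{lem:two}, $S$ or $N\setminus S$ is decisive. Let $S$ be a smallest decisive set. If it could be split into nonempty sets $S_1,S_2$, then $N\setminus S_1$, $N\setminus S_2$ and $S$ would all be decisive. The partition $\{S_1,S_2,N\setminus S\}$ would then contradict Lemma~\ref{lem:three}. Thus $S=\{i\}$ for some $i$. Any peak of an agent at $\pm(1+s)$ gives an agent at $0$ excess at least $1-s$, so $f$ is sensitive to $i$.

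Now let $\mathcal F$ be the set of strategyproof mechanisms for $n$ agents with $|f(0,\dots,0)|\le2$. If $\x$ and $\x'$ differ only in coordinate $i$, then $d(x_i,f(\x))\le d(x_i,f(\x'))$. Changing one coordinate at a time shows that, for each $\x$, the values $f(\x)$ with $f\in\mathcal F$ are bounded. Strategyproofness is a closed condition in the product topology. By Tychonoff's theorem, $\mathcal F$ is compact.

The mechanisms that are sensitive to nobody form a closed subset of $\mathcal F$. So do those with $D_\x(f(\x))\le\eta$, for any $\eta\in(0,1]$ and any $\x$ with a common peak. We have just shown that all these closed sets together have empty intersection. Hence finitely many of them do. Let $\eta$ be the least value that occurs among these, and let $P$ consist of their profiles together with $\langle0,\dots,0\rangle$. The last profile ensures that any $f$ as in the statement belongs to $\mathcal F$.
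\end{proof}

\subsection{Social cost}

\begin{theorem}\label{thm:universal}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $b/c$ is sufficiently large, every universally truthful mechanism has ratio at least $3-\varepsilon$ for the social cost.
\item[(b)] For each $n\ge2$, if $b/c$ is sufficiently large in terms of $n$ and $\varepsilon$, every strategyproof mechanism has ratio at least $n-1-\varepsilon$ for the social cost on profiles with $n$ agents.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $n\ge6$ and $s=n^{-1/2}$, and use the notation of Lemma~\ref{lem:Q}. Let $f$ be strategyproof and sensitive to $i$. If $j=i$, then $A$ arises from one of the two profiles in the definition of sensitivity when agent $k$, located at $0$, reports $2$. She cannot gain, so $d(0,f(A))>1-2s$ and $D_A(f(A))\ge(n-2)(1-2s)$. If $k=i$, the same holds for $B$. Since $D_C\ge2$, in both cases $Q_{jk}(f)\ge(n-2)(1-2s)/2$.

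A fraction $2/n$ of the ordered pairs $(j,k)$ contain $i$. For the others, $Q_{jk}(f)\ge2$ by Lemma~\ref{lem:Q}. So the average of $Q_{jk}(f)$ over all pairs is at least $(1-2/n)(3-2s)$.

Consider a universally truthful mechanism with ratio $1+\gamma\le3$, and take $\eta$ and $P$ from Lemma~\ref{lem:sensitive}. Its expected total excess on each profile of $P$ is at most $2nc$. By Markov's inequality, the mechanism it draws is sensitive to some agent with probability at least $1-2nc|P|/\eta$. As $Q_{jk}$ is nonnegative and linear under mixing, \eqref{eq:Qupper} gives
\[
\Big(1-\frac{2nc|P|}\eta\Big)\Big(1-\frac2n\Big)(3-2s)\le1+s+\gamma\big(nc+1+s+\kappa(nc+2)\big).
\]
Both $s$ and $\kappa$ tend to $0$ as $n\to\infty$. Choosing first $n$ large and then $c$ small gives $\gamma\ge2-\varepsilon$.

(b) Fix $s\in(0,\frac12)$, and suppose that the ratio is at most $n$. The total excess on each profile of $P$ is then at most $n^2c$. So for small $c$ the mechanism is sensitive to some agent $i$. Place $i$ at $1+s$ and the others at $0$. The point $1$ has social cost $nc+1-s$, so the ratio is at least $(n-1)(1-2s)/(nc+1-s)$. Choose first $s$ and then $c$ small.
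\end{proof}

For fixed $b/c$, in contrast, the deterministic ratio need not grow with $n$. The reason is that preferences are single-plateaued on a grid of spacing $2b$.

\begin{mechanism}{G}\label{G}
Let $\tau$ be the $n$th smallest of the $2n$ peaks. Return the even integer in $(\tau-1,\tau+1]$.
\end{mechanism}

\begin{theorem}\label{thm:grid}
Mechanism \ref{G} is anonymous and strategyproof. Its ratio for the social cost is at most $1+b/c$.
\end{theorem}

\begin{proof}
Anonymity is clear. Consider an agent at $x$, and let $g$ be the even integer with $g\le x<g+2$. Her excess is $|x-g-1|\le1$ at both $g$ and $g+2$. At any other even integer $y$ it is $|x-y|-1\ge1$. If $|\tau-x|\le1$, the outcome is $g$ or $g+2$, so she cannot gain. If $\tau>x+1$, the outcome is at least $g+2$. Both of her peaks then lie below $\tau$, so a misreport cannot lower $\tau$ or the outcome, and raising the outcome does not help her. The case $\tau<x-1$ is analogous.

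The outcome $y$ is within distance $1$ of $\tau$, so \eqref{eq:basic} gives
\[
d(x_i,y)\le\max\{1,|x_i-\tau|\}=\tfrac12|x_i-1-\tau|+\tfrac12|x_i+1-\tau| .
\]
As a median of the peaks, $\tau$ minimizes the sum of the right sides. If $y^*$ minimizes $D_\x$, then
\[
D_\x(y)\le\sum_i\max\{1,|x_i-y^*|\}\le D_\x(y^*)+n .
\]
The claim follows because the optimal social cost is at least $nc$.
\end{proof}

\section{Conclusion and future work}

With symmetric double-peaked preferences on a line, both objectives admit truthful randomized mechanisms whose ratios are bounded by absolute constants. The best such constant is $3$ for the social cost under universal truthfulness. For the maximum cost under truthfulness in expectation, the optimal ratio is $3/2$ exactly when $b\le c/2$.

Some gaps remain. For truthful-in-expectation mechanisms, the best constant valid for all $b$ and $c$ lies between $2$ and $3$ for the social cost, and between $8/5$ and $2$ for the maximum cost. Mechanism \ref{G} commutes only with translations by multiples of $2b$, and we do not know whether a position invariant strategyproof mechanism can have a social cost ratio independent of $n$. Finally, Lemmas \ref{lem:peaks} and \ref{lem:lottery} use the symmetry of the cost function, and our results do not cover the non-symmetric model of \cite{FLZZ}.

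\end{document}
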